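# The Statistical and Computational Price of Missing Group Labels in Separable Linear Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Group-dependent margins protect minority groups in the zero training-error regime, but they require the group of each training example. We determine what these annotations are worth, in the minimax sense, for binary linearly separable data in the unit ball. Let group $j$ have prior $p_j$, and let $d_j^{-1/2}$ be the largest margin it can receive while all other margins stay nonnegative. From $n$ annotated examples, an efficient learner attains error $O((d_j+\log K)/(np_j))$ on each of the $K$ groups. Without annotations, the relevant quantity is the positive solution $\bar d$ of $\bar d=\sum_j\min\{np_j,\sqrt{d_j\bar d}\}$, through the ratio $\kappa_j=\max\{1,\sqrt{\bar d/d_j}\}$. We give a computationally unbounded learner that loses only a factor $O(1+\log\kappa_j)$, while the ordinary SVM loses at most a factor $\kappa_j$. Our main theorem assumes that noisy $k$-XOR is hard, and applies when the priors are fixed and each $d_j$ is proportional to $n$. It shows that no polynomial-time learner improves the SVM's worst-case guarantee on any group by more than a factor of six, even with $n^{0.99}$ adaptively chosen annotations. For $K$ equal groups, efficient learning then needs order $K$ times more data without annotations. We also prove an unconditional statistical-query lower bound in which $K$ may grow polynomially.

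## 1 Introduction

### 1.1 Motivation

Reweighting a rare group has little effect on a model that fits all of its training data. Kini, Paraskevas, Oymak and Thrampoulidis [KPOT21] showed that rescaling the logits does have an effect. Their vector-scaling loss leads to the *group-sensitive SVM* (GS-SVM), which demands a larger margin on the minority. They computed its group errors for Gaussian mixtures.

The GS-SVM must be told which examples belong to the minority. This information is often expensive or legally restricted, and sometimes nobody knows what the groups are. Many methods therefore try to do without it. They optimize over worst-case subpopulations [HSNL18], cluster the features [SDA+20], upweight the errors of a first model [LHC+21], or use a small annotated set [KIW23].

This paper asks: *How much of the benefit of group-dependent margins can be recovered without group labels? Is the obstacle a lack of information or a lack of computation?* In particular,

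*Can any efficient method without group labels offer a better guarantee than the ordinary SVM?*

### 1.2 Contributions

We consider all separable distributions in the unit ball with given group priors $p_j$ and group complexities at most $d_j$ (Section 2). The table gives the error on group $j$, up to absolute constants and truncation at one. It refers to the regime in which the priors are fixed and $d_j\propto n\to\infty$.

| | Unbounded time | Polynomial time |
|---|---|---|
| With group labels | $d_j/(np_j)$ | $d_j/(np_j)$ |
| Without group labels | at most $(1+\log\kappa_j)\,d_j/(np_j)$ | $\kappa_j\,d_j/(np_j)$, tight if noisy XOR is hard |

• **Annotations have little statistical value.** One parameter-free learner, which never sees a group label, comes within a factor $O(1+\log \kappa_j)$ of the annotated rate on all groups at once (Theorem 1). It is not computationally efficient.

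• **The efficient rate, within a factor of six.** We bound the group errors of the SVM by an explicit fixed-point formula (Theorem 2). In the regime above, and assuming noisy XOR is hard, we prove that this formula is the polynomial-time minimax error within a factor of six (Theorem 3). This holds for every number of groups and every choice of priors and complexities. The learner may output any efficiently computable classifier.

• **A small annotated set does not help.** The same lower bound holds for learners that adaptively request the groups of $n^{1-\beta}$ examples, for any fixed $\beta>0$, and that are told the group at test time.

• **An unconditional bound.** For $K$ groups of comparable size and complexity $d_0$, statistical-query learners with polynomially many queries need the precision of $\widetilde\Omega(K^2d_0)$ samples. Here $K$ may be as large as order $d_0/\log d_0$ (Theorem 4). An unbounded learner needs only $O(Kd_0\log K)$ samples.

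These are worst-case results. They do not say that annotation-free methods fail on any particular dataset.

### 1.3 Connections to related literature

**Multi-group learning.** Guarantees that hold on every group of a known family were developed in [RY21, TH22]. Recent work treats the group-realizable case [ADHL26] and learning with an empirical risk minimization (ERM) oracle [Oko26]. The hardness results in [KNRW18, ADHL26, Oko26] concern particular steps, namely auditing and empirical risk minimization. Our lower bound applies to every efficient learner, in a setting where ERM is a linear program and the groups are hidden.

**Information–computation gaps.** Gaps for realizable learning are known for specially constructed classes [Ser00]. For halfspaces, the closest results concern agnostic learning [DLS13, Dan16] or random label noise [DDK+23]. To our knowledge, the published literature contains no such gap for noiseless separable data with hidden groups, and no characterization of the group errors that can be attained efficiently.

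**Techniques.** From [DLS13] we take the idea of testing a learner on constraints that it has not seen. From [Dan16] we take the representation of an XOR constraint by low-degree monomials. The code in our construction is the one behind the Hadamard predicate [ST06], and Theorem 4 follows the approach of [FPV15] to planted constraint problems. The main step here is to extract, from a random XOR instance, a hidden partition in which every group has a prescribed and unexpectedly large margin. Our upper bounds combine classical tools: leave-one-out analysis [JH99], specialists [Blu97, FSSW97], and Gaussian priors for margin bounds [LS02]. Specialists were applied to multi-group learning in [TH22].

## 2 Problem setup

### 2.1 Data model

The training examples $(\mathbf x_i,y_i,g_i)$, $i\in[n]$, are drawn independently from a distribution $\mathcal D$. Features lie in the Euclidean unit ball of $\mathbb R^d$, labels lie in $\{\pm1\}$, and groups lie in $[K]$, with $\mathbb P\{g=j\}=p_j>0$. An intercept can be included as a constant feature.

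The **complexity** of an event $S$ of positive probability is

$$d(S):=\min\big\{\|\mathbf v\|^2:\ y\,\mathbf v^T\mathbf x\ge \mathbb 1[S]\ \text{ almost surely}\big\}\ \ge 1. \tag{1}$$

Thus $d(S)^{-1/2}$ is the best margin on $S$ among unit vectors whose margin is nonnegative everywhere. It is the population margin that a GS-SVM gives to $S$ as its margin ratio tends to infinity.

Let $\mathcal P(\mathbf p,\mathbf d)$ be the set of distributions, in any dimension, with priors $p_j$ and with $d(\{g=j\})\le d_j$ for all $j$. We write $\mathbf v_j$ for the minimizer in (1) for group $j$. The vector $\sum_j\mathbf v_j$ has margin at least one on every example, so the data are linearly separable.

### 2.2 Learners and error measures

The **group error** of a classifier $h$ is $\mathcal R_j:=\mathbb P\{h(\mathbf x)\ne y\mid g=j\}$. The misclassification error is $\sum_jp_j\mathcal R_j$. Expectations $\mathbb E\mathcal R_j$ are over the sample and the learner's randomness.

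An **annotated** learner sees the triples $(\mathbf x_i,y_i,g_i)$. A **blind** learner sees only the pairs $(\mathbf x_i,y_i)$. A learner is **efficient** if both training and prediction take time polynomial in $n$ and $d$. None of our algorithms uses the group of the test point.

### 2.3 Overparameterization

Let $F_n(t):=\sum_j\min\{np_j,\sqrt{d_jt}\}$. The ratio $F_n(t)/t$ decreases strictly from $\infty$ to $0$. Hence there is a unique $\bar d>0$ with

$$\bar d=\sum_{j\in[K]}\min\Big\{np_j,\sqrt{d_j\bar d}\Big\},\tag{2}$$

and $t\le F_n(t)$ holds exactly when $t\le\bar d$. Define the **annotated rate** and the **blind rate**

$$\mathsf A_j:=\min\Big\{1,\frac{d_j}{np_j}\Big\},\qquad \mathsf B_j:=\min\Big\{1,\frac{\sqrt{d_j\bar d}}{np_j}\Big\}.$$

If $\bar d<d_j$, then (2) forces $np_j\le\bar d$, and both rates equal one. Consequently,

$$\mathsf A_j\le \mathsf B_j=\min\Big\{1,\kappa_j\frac{d_j}{np_j}\Big\},\qquad \kappa_j:=\max\Big\{1,\sqrt{\bar d/d_j}\Big\}. \tag{3}$$

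In the **proportional regime**, $K$ and $\mathbf p$ are fixed, $d_j=\gamma_jn$ for fixed $\gamma_j>0$, and $n\to\infty$. The $\gamma_j$ play the role of the parameterization ratio of [KPOT21]. In this regime $\bar\gamma:=\bar d/n$, $\mathsf A_j$ and $\mathsf B_j$ do not depend on $n$.

**Notation.** Logarithms are natural, $\operatorname{sign}(0)=1$, and $(t)_+=\max\{t,0\}$. Standard basis vectors are written $\mathbf e$ with a subscript.

## 3 Algorithms

**SVM.** Our efficient blind learner predicts with the sign of $\hat{\mathbf w}^T\mathbf x$, where

$$\hat{\mathbf w}=\arg\min_{\mathbf w}\ \tfrac12\|\mathbf w\|^2+\sum_{i}(1-y_i\mathbf w^T\mathbf x_i)_+. \tag{4}$$

**GS-SVM** [KPOT21]. Given margins $\delta_1,\dots,\delta_K$, solve

$$\min_{\mathbf w}\ \|\mathbf w\|\quad\text{subject to}\quad y_i\mathbf w^T\mathbf x_i\ge\delta_{g_i}\ \text{ for all } i. \tag{5}$$

Equal positive margins give the hard-margin SVM, which is blind.

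**Voting with specialists.** A specialist is a function $c$ with values in $\{-1,0,1\}$, where $0$ means that it abstains. Given a prior $\nu$ on specialists, start from weights $\omega_1\equiv1$ and process the examples in order. In round $t$, predict with

$$h_t(\mathbf x)=\operatorname{sign}\int c(\mathbf x)\,\omega_t(c)\,d\nu(c).$$

After a mistake, set $\omega_{t+1}(c)=\omega_t(c)\,(1+y_tc(\mathbf x_t)/2)$. Otherwise keep the weights. Output $h_t$ for a uniformly random round $t$.

We use the specialists $c_{\mathbf u,\theta}(\mathbf x)=\operatorname{sign}(\mathbf u^T\mathbf x)\,\mathbb 1[|\mathbf u^T\mathbf x|>\theta]$ in two ways.

- The **annotated vote** uses the first $\lfloor n/2\rfloor$ examples to solve (5) once for each $j$, with $\delta_j=1$ and all other margins equal to $-1/4$. Call the solutions $\mathbf w_j$. It then runs the vote on the remaining examples, with $\nu$ uniform on the $K$ specialists $c_{\mathbf w_j,1/2}$. It is efficient.
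- The **Gaussian vote** runs on all $n$ examples. Its prior is the law of $c_{\mathbf u,\sqrt{2\tau}}$, where $\mathbf u\sim\mathcal N(0,\mathbf I_d)$ and, independently, $\tau\in\{1,2,\dots\}$ has probability $2^{-\tau}$. It is blind and has no parameters, but its predictions require a $d$-dimensional integral.

## 4 Motivational examples

### 4.1 A simple minority in a complex population

Take $K=2$, $p_1\le1/2$ and $d_1\le d_2$. Then $\min\{n/2,d_2\}\le\bar d\le\min\{n,4d_2\}$.

The annotated rate is small once the minority has about $d_1$ examples. The blind rate is small only once it has about

$$\sqrt{d_1\cdot\min\{n,d_2\}}$$

examples. So for $d_1\le n\le d_2$, collecting more majority data raises the number of minority examples required.

The GS-SVM attains the annotated rate with margin ratio $\delta=\sqrt{d_2/d_1}$ (Proposition 1). For $n\ge d_2$, the price $\kappa_1$ is within a factor of two of this same $\delta$. The margin ratio therefore also measures what an efficient learner loses without annotations.

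### 4.2 Many equal groups

Take $p_j=1/K$ and $d_j=d_0$. Then $\bar d=\min\{n,K^2d_0\}$, and

$$\mathsf A_j=\min\{1,Kd_0/n\},\qquad \mathsf B_j=\min\{1,K^2d_0/n\}.$$

A small constant error requires order $Kd_0$ annotated examples, and $O(Kd_0\log K)$ examples suffice for the Gaussian vote. Under the hypotheses of Theorem 3, an efficient blind learner requires order $K^2d_0$. Here the gap already appears in the ordinary misclassification error.

## 5 The statistical price

We begin with the annotated benchmark, which follows from standard arguments.

**Proposition 1 (Learning with annotations).**

1. *For every $\mathcal D\in\mathcal P(\mathbf p,\mathbf d)$, the GS-SVM with $\delta_j=d_j^{-1/2}$ satisfies $\mathbb E\mathcal R_j\le Kd_j/(np_j)$ for all $j$.*
2. *For every $\mathcal D\in\mathcal P(\mathbf p,\mathbf d)$, the annotated vote satisfies $\mathbb E\mathcal R_j\le(100d_j+5\log K)/(np_j)$ for all $j$.*
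3. *In the proportional regime and for large $n$, every annotated learner satisfies $\sup_{\mathcal D\in\mathcal P(\mathbf p,\mathbf d)}\mathbb E\mathcal R_j\ge\mathsf A_j/6$ for all $j$.*

With unlimited computation, nearly the same guarantee holds without any knowledge of the groups.

**Theorem 1 (Blind learning in unbounded time).** *There is an absolute constant $C$ such that, for every $n$, every $\mathcal D\in\mathcal P(\mathbf p,\mathbf d)$ and every $j$, the Gaussian vote satisfies*

$$\mathbb E\mathcal R_j\le C\,(1+\log\kappa_j)\,\mathsf A_j .$$

*Moreover, for every event $S$ of finite complexity,*

$$\mathbb E\,\mathbb P\{h(\mathbf x)\ne y,\ S\}\le \frac{34\,d(S)}{n}\log\Big(e+\frac{n}{d(S)}\Big).$$

The second statement covers overlapping groups, including groups that are defined only after training. Appendix A proves Proposition 1, and Appendix B proves Theorem 1.

## 6 The computational price

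### 6.1 Group errors of the SVM

**Theorem 2 (Guarantee for the SVM).** *For every $n$ and every $\mathcal D\in\mathcal P(\mathbf p,\mathbf d)$, the SVM (4) satisfies $\mathbb E\mathcal R_j\le\mathsf B_j$ for all $j$. If all $\mathsf B_j<1$, the hard-margin SVM satisfies the same bounds.*

The proof, in Appendix C, explains equation (2). The dual variables of group $j$ sum to at most the size of the group, and also to at most $\sqrt{d_j}\|\hat{\mathbf w}\|$. In turn, $\|\hat{\mathbf w}\|^2$ is at most the sum of all dual variables. So each group pays for the complexity of the others through the shared norm.

### 6.2 A matching lower bound for efficient learners

A **noisy $k$-XOR instance** with $m$ variables and noise rate $\eta$ has a uniform secret $\boldsymbol\sigma\in\{\pm1\}^m$. Given the secret, it consists of independent pairs $(I,y)$. Here $I$ is a uniform ordered $k$-tuple of distinct elements of $[m]$, and

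$$y=\xi\prod_{t}\sigma_{I_t},$$

where the independent sign $\xi$ equals $-1$ with probability $\eta$. In a **null instance**, the labels $y$ are replaced by independent uniform signs.

**Assumption 1 (Noisy XOR is hard).** *Fix an odd $k\ge3$ and $\eta\in(0,1/2)$. Given $\lfloor m^{k/2-1/4}\rfloor$ pairs, every family of randomized circuits of size polynomial in $m$ distinguishes noisy $k$-XOR instances from null instances with advantage $o(1)$.*

This is a standard form of the sparse learning-parity-with-noise conjecture, which originates in [Fei02, Ale03]. Known efficient algorithms need about $m^{k/2}$ pairs [AOW15]. That threshold is supported by sum-of-squares, statistical-query and low-degree lower bounds [KMOW17, FPV15, Mao26].

**Theorem 3 (Optimality of the SVM among efficient blind learners).** *Suppose Assumption 1 holds. Consider the proportional regime and fix $\beta\in(0,1]$. For large $n$ there are priors $\Pi_n$ on $\mathcal P(\mathbf p,\mathbf d)$, with features in $\mathbb R^n$, that have the following property.*

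*Take any efficient learner that knows $\mathbf p$ and $\mathbf d$, sees all pairs $(\mathbf x_i,y_i)$, adaptively requests the groups of at most $n^{1-\beta}$ training examples, and is told the group of the test point. Then, for all sufficiently large $n$,*

$$\mathbb E_{\mathcal D\sim\Pi_n}\,\mathbb E\mathcal R_j\ \ge\ \mathsf B_j/6\qquad\text{for every } j\in[K].$$

One prior is hard for all groups at once. Theorems 2 and 3 therefore determine, within a factor of six, the efficient blind minimax value of every nonnegative combination of group errors. This includes the misclassification error and the group-balanced error. They also show that a learner cannot help one group beyond this factor by sacrificing the others.

**Idea of the proof.** Consider $N$ orthogonal points with random labels. A group that contains a fraction $f$ of them has complexity $fN$. We construct $N$ points whose labels still look random to efficient algorithms, but on which such a group has complexity only about $f^2N$.

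To do so, we give each group a hidden direction of negligible norm. Its margin is $1-f$ inside the group and $-f$ outside, up to rare sign errors. The two effects cancel on average, so the direction is uncorrelated with the label. Lifting every point by $f$ repairs the negative margins, at a cost of $f^2N$ in squared norm. The requirements $f_j^2N\le d_j$ and $f_jN\le np_j$, together with $\sum_jf_j=1$, allow exactly $N\le\bar d$.

The hidden directions come from an identity. Index the $k=2^r-1$ positions of an XOR constraint by the nonzero vectors of $\mathbb F_2^r$. Multiplying the parity of all positions by the parity of a hyperplane gives a character of the Hamming syndrome, and we let the syndrome determine the group. A hyperplane has $(k-1)/2$ nonzero points. So these parities need only $O(m^{(k-1)/2})$ coordinates, which is just below the hardness threshold $m^{k/2}$. The full proof is in Appendix D.

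### 6.3 An unconditional bound for many groups

A blind **statistical-query learner** accesses $\mathcal D$ only through the oracle $\mathrm{VSTAT}(n)$ [FGR+17]. Given a function $\psi(\mathbf x,y)\in[0,1]$ with mean $\mu$, the oracle may return any value within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$. This is the precision provided by $n$ samples.

**Theorem 4 (Statistical queries).** *Let $K\ge4$ be a power of two, let $T\ge1$, and put $q=\log(60(T+1))$. Let $d_0\ge4Kq$ be a multiple of four, and suppose that*

$$1\le n\le \frac{K^2d_0}{6400\,q}.$$

*Take any blind learner that makes $T$ queries to $\mathrm{VSTAT}(n)$. There is a distribution in dimension at most $K^2d_0$, with $K$ groups of prior at least $1/(2K)$ and complexity at most $d_0$, on which it fails. Namely, for some valid oracle, its misclassification error is at least $\frac12-\frac1{4\sqrt n}$ with probability at least $0.9$.*

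For $T$ polynomial in $d_0$ and $K$ of order $d_0/\log d_0$, the lower bound is $\widetilde\Omega(d_0^3)$, while the Gaussian vote needs $O(d_0^2)$ examples. The proof is in Appendix E.

## 7 Future work

Three questions remain open. First, we do not know whether the logarithm in Theorem 1 is necessary. Second, Theorem 3 does not cover learners that annotate a constant fraction of the sample. Third, our hard distributions are far from the isotropic mixtures of [KPOT21]. It would be useful to find the weakest distributional assumptions under which an efficient blind learner reaches the annotated rate. Under Assumption 1, margin conditions alone are not enough.

## A Preliminaries and proof of Proposition 1

### A.1 Two standard lemmas

Write $\mathbf a_i=y_i\mathbf x_i$. Both (4) and (5) minimize $\frac12\|\mathbf w\|^2+\sum_i\ell_i(\mathbf a_i^T\mathbf w)$, where $\ell_i$ is either the hinge loss or the convex indicator of $[\delta_{g_i},\infty)$. By the KKT conditions, the solution is $\mathbf w=\sum_i\alpha_i\mathbf a_i$, with $\alpha_i\ge0$ and $-\alpha_i\in\partial\ell_i(\mathbf a_i^T\mathbf w)$. Taking the inner product with $\mathbf v_j$ and using (1) gives

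$$\sum_{i:\,g_i=j}\alpha_i\le\mathbf v_j^T\mathbf w\le\sqrt{d_j}\,\|\mathbf w\|. \tag{6}$$

**Lemma 1 (Leave-one-out).** *The solution $\mathbf w^{-i}$ computed without example $i$ satisfies $\mathbf a_i^T\mathbf w^{-i}\ge\mathbf a_i^T\mathbf w-\alpha_i$.*

*Proof.* The objective without example $i$ is $1$-strongly convex. It has subgradient $\alpha_i\mathbf a_i$ at $\mathbf w$ and subgradient $0$ at $\mathbf w^{-i}$. Hence $\|\mathbf w-\mathbf w^{-i}\|\le\alpha_i\|\mathbf a_i\|$. Now use $\|\mathbf a_i\|\le1$. ∎

We apply this lemma to a sample with one extra example. By exchangeability, the probability of an event at a fresh test point equals the expected fraction of examples at which it occurs when that example is left out.

**Lemma 2 (Specialists).** *For every sequence of examples and every distribution $\nu'$ on specialists,*

$$\sum_{t:\ h_t(\mathbf x_t)\ne y_t}\Big(0.4\,\nu'\{c(\mathbf x_t)=y_t\}-0.7\,\nu'\{c(\mathbf x_t)=-y_t\}\Big)\le \mathrm{KL}(\nu'\|\nu).$$

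*Proof.* At a mistake, $y_t\int c(\mathbf x_t)\omega_t\,d\nu\le0$, so the total weight does not increase. The final weights $\omega$ thus satisfy $\int\omega\,d\nu\le1$. The Donsker–Varadhan inequality gives

$$\int\log\omega\,d\nu'\le\mathrm{KL}(\nu'\|\nu)+\log\int\omega\,d\nu\le\mathrm{KL}(\nu'\|\nu).$$

Expand $\log\omega$ as a sum over mistakes, and use $\log(3/2)\ge0.4$ and $\log2\le0.7$. ∎

Suppose the vote runs for $n'$ rounds and makes $M_S$ mistakes on examples in an event $S$. Since $h_t$ is independent of example $t$, the output $h$ satisfies

$$\mathbb E\,\mathbb P\{h(\mathbf x)\ne y,\ S\}=\mathbb EM_S/n'. \tag{7}$$

### A.2 Proof of Proposition 1

**Part 1.** The vector $\sum_j\mathbf v_j/\sqrt{d_j}$ is feasible, so $\|\mathbf w\|\le K$. By Lemma 1, a leave-one-out error in group $j$ requires $\alpha_i\ge d_j^{-1/2}$. By (6), there are at most $Kd_j$ such errors.

**Part 2.** Fix $j$. Call an example *bad* if $g=j$ and $y\mathbf w_j^T\mathbf x\le1/2$, or if $g\ne j$ and $y\mathbf w_j^T\mathbf x<-1/2$.

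The vector $\mathbf v_j$ is feasible for the $j$-th program. So $\|\mathbf w_j\|\le\sqrt{d_j}$, and (6) gives $\sum_{g_i=j}\alpha_i\le d_j$. Complementary slackness gives

$$0\le\|\mathbf w_j\|^2=\sum_{g_i=j}\alpha_i-\tfrac14\sum_{g_i\ne j}\alpha_i,$$

so the other dual variables sum to at most $4d_j$.

By Lemma 1, an example that is bad when left out has $\alpha_i\ge1/2$ if $g_i=j$, and $\alpha_i\ge1/4$ otherwise. There are at most $2d_j+16d_j$ such examples. A fresh example is therefore bad with probability at most $18d_j/(\lfloor n/2\rfloor+1)$. The number $Z$ of bad examples in the second stage satisfies $\mathbb EZ\le18d_j$.

On examples that are not bad, specialist $j$ is never wrong, and it is right whenever $g=j$. Let $M_j$ count the mistakes of the vote on group $j$. Lemma 2, with $\nu'$ concentrated on specialist $j$, gives $0.4(M_j-Z)-0.7Z\le\log K$. Hence $\mathbb EM_j\le50d_j+2.5\log K$. Apply (7) with $n'\ge n/2$.

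**Part 3.** Give group $j$ its own $\lfloor\min\{d_j,np_j\}\rfloor-1$ basis vectors, each with mass $1/n$ and an independent uniform label. Put the rest of its mass on a further basis vector $\mathbf e_0$, with label $+1$. The signed sum of these vectors shows that the group has complexity at most $d_j$.

Each randomly labeled point is absent from the sample with probability $(1-1/n)^n$. It is then misclassified with probability $1/2$. The average group error is thus at least $(1/(2e)-o(1))\mathsf A_j$, and $2e<6$. ∎

## B Proof of Theorem 1

Let $\mathbf v$ attain $d(S)$. Let $M$ be the total number of mistakes. Fix an integer $\tau\ge1$ and put $\theta=\sqrt{2\tau}$. Let $\nu'$ be the law of $c_{\mathbf u,\theta}$ for $\mathbf u\sim\mathcal N(2\theta\mathbf v,\mathbf I_d)$. Then

$$\mathrm{KL}(\nu'\|\nu)\le2\theta^2d(S)+\tau\log2\le5\tau\, d(S).$$

Under $\nu'$, the margin $y_t\mathbf u^T\mathbf x_t$ is Gaussian with variance at most one. Its mean is nonnegative for every example, and at least $2\theta$ for examples in $S$. A standard Gaussian exceeds $\theta$ with probability at most $e^{-\tau}/2$. So the specialist is wrong with probability at most $e^{-\tau}/2$ on every example, and right with probability at least $0.8$ on $S$. Lemma 2 gives

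$$0.32\,M_S-0.35\,e^{-\tau}M\le5\tau\, d(S).$$

Almost surely this holds for all $\tau$ at once. Choose $\tau=\lceil\log(e+M/d(S))\rceil$, which is at most $2\log(e+M/d(S))$. We obtain

$$M_S\le34\,d(S)\log\big(e+M/d(S)\big). \tag{8}$$

The argument remains valid with $d(S)$ replaced by any upper bound on it. Since $M\le n$, (7) and (8) prove the second statement.

For the first statement, let $m_j$ be the expected number of mistakes on group $j$, and write $\mathbb EM=\sum_jm_j=t\bar d$. By (8) and Jensen's inequality,

$$m_j\le\min\big\{np_j,\ 34\,d_j\log(e+t\bar d/d_j)\big\}. \tag{9}$$

Suppose $t\ge1$. Using $\log(e+z)\le1+\sqrt z$ and then (3),

$$m_j\le34\,np_j\big(\mathsf A_j+\sqrt t\,\mathsf B_j\big)\le68\sqrt t\,np_j\mathsf B_j .$$

Equation (2) says that $\sum_jnp_j\mathsf B_j=\bar d$. Summing over $j$ gives $t\le68\sqrt t$. So $t\le68^2$ in every case. Substitute this into (9), and use $\bar d/d_j\le\kappa_j^2$ and $\mathbb E\mathcal R_j=m_j/(np_j)$. ∎

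## C Proof of Theorem 2

Solve (4) on $n+1$ examples. The dual variables satisfy $0\le\alpha_i\le1$. Moreover, $\alpha_i<1$ implies $\mathbf a_i^T\mathbf w\ge1$, and $\alpha_i>0$ implies $\mathbf a_i^T\mathbf w\le1$.

By Lemma 1, a leave-one-out error requires $\alpha_i=1$. Put $b_j=\mathbb E\sum_{g_i=j}\alpha_i$ and $W=\mathbb E\|\mathbf w\|^2$. Then

$$p_j\,\mathbb E\mathcal R_j\le \frac{b_j}{n+1},\qquad b_j\le\min\big\{(n+1)p_j,\sqrt{d_jW}\big\},$$

where the second inequality uses $\alpha_i\le1$, (6) and Jensen's inequality.

Also $\|\mathbf w\|^2=\sum_i\alpha_i\mathbf a_i^T\mathbf w\le\sum_i\alpha_i$, so $W\le\sum_jb_j\le F_{n+1}(W)$. With $c=(n+1)/n$, we have $F_{n+1}(c\bar d)\le cF_n(\bar d)=c\bar d$. Since $F_{n+1}(t)/t$ is strictly decreasing, $W\le c\bar d$. Hence $p_j\mathbb E\mathcal R_j\le\sqrt{d_j\bar d}/n$, which proves the first claim.

If all $\mathsf B_j<1$, then (2) gives $\sqrt{\bar d}=\sum_j\sqrt{d_j}$. The vector $\sum_j\mathbf v_j$ is feasible for the hard-margin SVM with unit margins, so its solution has norm at most $\sqrt{\bar d}$. A leave-one-out error requires $\alpha_i\ge1$. By (6), group $j$ contains at most $\sqrt{d_j\bar d}$ such errors. ∎

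## D Proof of Theorem 3

### D.1 The prior

**Parameters.** Put $\varepsilon=1/100$ and $\theta_j=p_j\mathsf B_j=\min\{p_j,\sqrt{\gamma_j\bar\gamma}\}$. By (2), $\sum_j\theta_j=\bar\gamma\le1$.

Choose $r\ge2$ and a map $\pi:\mathbb F_2^r\to[K]$ whose fractions $f_j=2^{-r}|\pi^{-1}(j)|$ satisfy

$$(1-\varepsilon)\,\theta_j/\bar\gamma\le f_j\le(1+\varepsilon)\,\theta_j/\bar\gamma. \tag{10}$$

This is possible for large $r$. Set $k=2^r-1$, $L=(k-1)/2$ and $\eta=\varepsilon\min_jf_j^2/4$. None of these depends on $n$. Next set

$$m=\lfloor n^{\beta/k}\rfloor,\qquad N_0=\lfloor m^{L+1/4}\rfloor,\qquad J=\lfloor(1-5\varepsilon)\bar\gamma n/N_0\rfloor,\qquad N=JN_0 .$$

Then $N_0\le n^{\beta/2}$, $J\to\infty$, $N/n\to(1-5\varepsilon)\bar\gamma$ and $Jm^L=o(n)$. Note that $L+1/4=k/2-1/4$, as in Assumption 1.

**Labels and groups.** Index the $k$ positions of a tuple by the nonzero $t\in\mathbb F_2^r$. For each *block* $b\in[J]$, independently draw a noisy $k$-XOR instance with secret $\boldsymbol\sigma^b$, noise rate $\eta$ and $N_0$ pairs. Also draw an independent uniform *shift* $z_b\in\mathbb F_2^r$.

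Number all the pairs by $i\in[N]$. For a pair $(I^i,y_i)$ in block $b$, with noise sign $\xi_i$, define

$$s_i=z_b+\sum_{t:\ \sigma^b_{I^i_t}=-1}t\ \in\mathbb F_2^r,\qquad g_i=\pi(s_i).$$

**Features.** For nonzero $\lambda\in\mathbb F_2^r$, let $H_\lambda=\{t\ne0:\lambda\cdot t=0\}$. This set has $L$ elements. Let $I[\lambda]\in[m]^L$ be the restriction of a tuple $I$ to the positions in $H_\lambda$.

We use one coordinate $0$, one private coordinate for each $i\in[N]$, and one shared coordinate for each triple $(b,\lambda,A)$ with $A\in[m]^L$. Their number is $1+N+Jkm^L$, which is at most $n$ for large $n$. For $i$ in block $b$, define the unit vector

$$\mathbf x_i=\sqrt{1-\varepsilon}\;\mathbf e_i+\sqrt{\varepsilon/k}\,\sum_{\lambda\ne0}\mathbf e_{(b,\lambda,I^i[\lambda])}.$$

The estimates below have slack, so the two square roots may be replaced by slightly smaller rational constants.

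**Distribution.** Let $\mathcal D$ give mass $1/n$ to each of the $N$ triples $(\mathbf x_i,y_i,g_i)$. The remaining mass, which is at least $5\varepsilon$, goes to the *anchor* $(\mathbf e_0,+1)$. With $N_j=|\{i:g_i=j\}|$, each draw of the anchor gets group $j$ with probability proportional to $(p_j-N_j/n)_+$.

Let $\mathcal G$ be the event that $N_j\le np_j$ for all $j$ and that at most $\eta N+N^{2/3}$ noise signs are negative.

Each $s_i$ is uniform, and the $J$ blocks are independent and of equal size. Chebyshev's inequality therefore gives $N_j/N\to f_j$ in probability. By (10), $(1-5\varepsilon)\bar\gamma f_j<\theta_j\le p_j$. The noise signs are independent, so their count also concentrates. Hence $\mathbb P(\mathcal G)\to1$.

Let $\Pi_n$ be the law of $\mathcal D$ conditioned on $\mathcal G$. On this event, the group priors are exactly $p_j$.

### D.2 Every group has a large margin

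**Lemma 3.** *For large $n$, the event $\mathcal G$ implies $\mathcal D\in\mathcal P(\mathbf p,\mathbf d)$.*

*Proof.* For a tuple $A$, write $\sigma^b_A$ for the product of the corresponding entries of $\boldsymbol\sigma^b$. Let $i$ be in block $b$. In the product $y_i\sigma^b_{I^i[\lambda]}$, the positions in $H_\lambda$ appear twice and cancel. Therefore

$$y_i\,\sigma^b_{I^i[\lambda]}=\xi_i\prod_{t:\ \lambda\cdot t=1}\sigma^b_{I^i_t}=\xi_i\,(-1)^{\lambda\cdot(s_i+z_b)}. \tag{11}$$

Expand the indicator of group $j$ in characters:

$$\mathbb 1[\pi(s)=j]=f_j+\sum_{\lambda\ne0}\phi_j(\lambda)(-1)^{\lambda\cdot s}.$$

Parseval's identity gives $\sum_\lambda\phi_j(\lambda)^2\le1$. Let $\mathbf u_j$ be supported on the shared coordinates, with entries

$$\mathbf u_j(b,\lambda,A)=\sqrt{k/\varepsilon}\;\phi_j(\lambda)\,(-1)^{\lambda\cdot z_b}\,\sigma^b_A .$$

Then $\|\mathbf u_j\|^2\le kJm^L/\varepsilon=o(n)$. By (11),

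$$y_i\,\mathbf u_j^T\mathbf x_i=\xi_i\big(\mathbb 1[g_i=j]-f_j\big).$$

Define the residuals $\rho_{ij}=\mathbb 1[g_i=j]-y_i\mathbf u_j^T\mathbf x_i$. They equal $f_j$ when $\xi_i=1$, and have absolute value at most $2$ otherwise. Put

$$\mathbf v=\mathbf e_0+\mathbf u_j+\frac1{\sqrt{1-\varepsilon}}\sum_{i\in[N]}y_i\rho_{ij}\,\mathbf e_i .$$

This vector has margin one on the anchor, and margin exactly $\mathbb 1[g_i=j]$ on point $i$. It is therefore feasible in (1) for group $j$. On $\mathcal G$, the choice of $\eta$ and (10) give

$$\|\mathbf v\|^2\le\frac{N(f_j^2+4\eta)}{1-\varepsilon}+o(n)\le\frac{(1-5\varepsilon)(1+\varepsilon)^3}{1-\varepsilon}\cdot\frac{\theta_j^2}{\bar\gamma}\,n+o(n).$$

The first factor is less than $0.99$, and $\theta_j^2/\bar\gamma\le\gamma_j$. So $\|\mathbf v\|^2\le d_j$ for large $n$. ∎

### D.3 Unseen labels cannot be predicted

Fix a learner and a group $j$. Let $h$ be the learned classifier when it is told that the test group is $j$. We may assume that the learner never requests the same example twice. We compare three experiments.

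**Experiment 0.** Draw $\mathcal D$ without conditioning on $\mathcal G$, and run the learner on $n$ examples from it. Independently pick $i^*\in[N]$ uniformly, and let $b^*$ be its block. Let $E$ be the event $\{h(\mathbf x_{i^*})\ne y_{i^*}\}$. Ignoring errors on the anchor and using $\mathbb P(\mathcal G)\to1$,

$$p_j\,\mathbb E_{\Pi_n}\mathbb E\mathcal R_j\ge\frac Nn\,\mathbb P_0\{E,\ g_{i^*}=j\}-o(1). \tag{12}$$

**Experiment 1.** Proceed as before, but answer annotation requests as if every point of block $b^*$ belonged to group $1$. This includes recomputing the counts $N_l$ that determine the group distribution of the anchor. The variable $g_{i^*}$ keeps its true value.

Couple the two experiments. The learner's views can differ for only two reasons.

- It may request the group of a point in block $b^*$. In Experiment 0, $b^*$ is uniform and independent of the learner's run. So this has probability at most $n^{1-\beta}/J=O(n^{-\beta/2})$.
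- An answer about the anchor may differ. The vector $(N_l/n)_l$ changes by at most $2N_0/n$ in $\ell_1$, and the normalizing constant is at least $5\varepsilon$. So each such answer changes by $O(N_0/n)$ in total variation. Summing over all requests gives $O(n^{-\beta/2})$.

In Experiment 1, the shift $z_{b^*}$ affects neither the features, nor the labels, nor any answer. Hence $s_{i^*}$ is uniform and independent of $E$. It follows that

$$\mathbb P_0\{E,\ g_{i^*}=j\}=f_j\,\mathbb P_1(E)+o(1). \tag{13}$$

**Experiment 2.** Proceed as in Experiment 1, but use a null instance for block $b^*$.

Given the $N_0$ pairs of block $b^*$, a randomized circuit can generate all other blocks, draw the sample, answer the requests, run the learner and decide whether $E$ occurs. It does not need the secret of block $b^*$. Rounding the sampling probabilities to $O(\log n)$ bits changes the outcome by $o(1)$.

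This circuit has size polynomial in $n$, and hence in $m$. Each $m$ corresponds to finitely many $n$, and we hard-wire the one with the largest advantage. Assumption 1 then gives

$$\mathbb P_1(E)=\mathbb P_2(E)+o(1). \tag{14}$$

In Experiment 2, point $i^*$ is absent from the sample with probability $(1-1/n)^n$. In that case $y_{i^*}$ is uniform and independent of $h(\mathbf x_{i^*})$. So $\mathbb P_2(E)\ge1/(2e)-o(1)$.

Combining this with (10) and (12)–(14),

$$p_j\,\mathbb E_{\Pi_n}\mathbb E\mathcal R_j\ \ge\ \frac{(1-5\varepsilon)(1-\varepsilon)}{2e}\,\theta_j-o(1).$$

The constant exceeds $0.172>1/6$, and $\theta_j=p_j\mathsf B_j$ is fixed and positive. Since $K$ is fixed, the bound holds for all groups once $n$ is large. ∎

## E Proof of Theorem 4

### E.1 The distribution

Identify the groups with $\mathbb F_2^r$, where $K=2^r$, and let $t$ range over the $k=K-1$ nonzero vectors. Put $m=d_0/4$ and $N=K^2m$. Draw independent uniform signs $\sigma_{t,a}$ for $a\in[m]$.

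For each $i\in[N]$, independently draw uniform $I\in[m]^k$, $g\in\mathbb F_2^r$ and $y\in\{\pm1\}$. Set

$$z_t=y\,(-1)^{t\cdot g}\sigma_{t,I_t},\qquad \mathbf x_i=\frac1{\sqrt2}\,\mathbf e_i+\frac1{\sqrt{2k}}\sum_tz_t\,\mathbf e_{(t,I_t)},\qquad (y_i,g_i)=(y,g).$$

Let $\mathcal D$ be uniform on these $N$ triples. The dimension is $N+km\le K^2d_0$.

Let $\mathbf u_j$ have entry $\frac{\sqrt{2k}}K(-1)^{t\cdot j}\sigma_{t,a}$ at coordinate $(t,a)$. Then

$$y_i\mathbf u_j^T\mathbf x_i=\frac1K\sum_{t\ne0}(-1)^{t\cdot(g_i+j)}=\mathbb 1[g_i=j]-\frac1K .$$

So $\mathbf u_j+\frac{\sqrt2}K\sum_iy_i\mathbf e_i$ is feasible in (1) for group $j$. Its squared norm is at most $2m+2N/K^2=d_0$.

Since $m\ge Kq\ge16$, a Chernoff bound shows that all priors are at least $1/(2K)$, except with probability $Ke^{-Km/8}<0.01$.

### E.2 One query

Fix a query $\psi$ that is independent of the construction. Let $\psi_i(I,z,y)$ be its value on the example with private coordinate $i$, and let $\bar\psi=\frac1N\sum_i\psi_i$. We compare three means:

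- $\mu_0$, the mean of $\bar\psi$ under the *null law*, in which $I$, $z$ and $y$ are independent and uniform;
- $\mu_\sigma$, the mean of $\bar\psi$ under the law of Section E.1, given $\boldsymbol\sigma$;
- $\mu$, the mean of $\psi$ under $\mathcal D$.

Replacing $\psi$ by $1-\psi$ if necessary, assume $\mu_0\le1/2$. Put $\epsilon=q/N$, so that $\epsilon\le1/(1600n)$.

**From $\mu_0$ to $\mu_\sigma$.** Given $\boldsymbol\sigma$, the density of $(I,z,y)$ with respect to the null law is

$$\frac1K\sum_{g}\prod_t\big(1+(-1)^{t\cdot g}\,yz_t\sigma_{t,I_t}\big)=\sum_{U:\ \sum_{t\in U}t=0}\ \prod_{t\in U}yz_t\sigma_{t,I_t}.$$

Every nonempty set $U$ in this sum has at least three elements. Let $\hat\psi_U(I)=\mathbb E_0[\bar\psi\prod_{t\in U}(yz_t)\mid I]$. Then

$$\mu_\sigma-\mu_0=\sum_{U\neq\emptyset}\ \sum_{A\in[m]^U}m^{-|U|}\,\mathbb E_0[\hat\psi_U\mid I_U=A]\prod_{t\in U}\sigma_{t,A_t},$$

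where $U$ ranges over the same zero-sum sets. The monomials in $\boldsymbol\sigma$ are distinct. By Jensen's inequality, the squared coefficients belonging to $U$ sum to at most $m^{-|U|}\mathbb E_0\hat\psi_U^2$. Bessel's inequality gives $\sum_U\mathbb E_0\hat\psi_U^2\le\mathbb E_0\bar\psi^2\le\mu_0$.

For a multilinear polynomial $P$ in uniform signs and $q\ge2$, hypercontractivity [OD14, Chapters 9–10] states that $\|P\|_q^2\le\sum_V(q-1)^{|V|}\hat P(V)^2$. Since $q/m\le1/K$,

$$\|\mu_\sigma-\mu_0\|_q^2\le(q/m)^3\mu_0\le\epsilon\mu_0 .$$

By Markov's inequality, $|\mu_\sigma-\mu_0|\le e\sqrt{\epsilon\mu_0}$, except with probability $e^{-q}$.

**From $\mu_\sigma$ to $\mu$.** Given $\boldsymbol\sigma$, the number $\mu$ is an average of $N$ independent variables in $[0,1]$, and its mean is $\mu_\sigma$. Bernstein's inequality gives $|\mu-\mu_\sigma|\le\sqrt{2\epsilon\mu_\sigma}+\epsilon$, except with probability $2e^{-q}$.

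When both estimates hold, $\sqrt{\mu_\sigma}\le\sqrt{\mu_0}+\frac e2\sqrt\epsilon$, and therefore

$$|\mu-\mu_0|\le5\big(\sqrt{\epsilon\mu_0}+\epsilon\big)\le\tfrac18\big(\sqrt{\mu_0/n}+1/n\big). \tag{15}$$

**The answer $\mu_0$ is valid.** If $\mu_0\le1/n$, then (15) is at most $1/n$. Otherwise it is at most $\frac14\sqrt{\mu_0/n}\le\mu_0/4$. In that case $\mu(1-\mu)\ge\frac34\mu_0\cdot\frac38\ge\mu_0/16$, so $|\mu-\mu_0|\le\sqrt{\mu(1-\mu)/n}$.

### E.3 All queries

Fix the learner's randomness, and answer each query by its null mean. The resulting $T$ queries and the final classifier $h$ do not depend on the construction. Treat $\mathbb 1[h(\mathbf x)\ne y]$ as one more query. Its null mean is $1/2$.

Except with probability $3(T+1)e^{-q}=0.05$, inequality (15) holds for all $T+1$ queries. The null answers are then valid, and the error of $h$ is at least $\frac12-\frac1{4\sqrt n}$.

Use the oracle that returns the null mean when this is valid, and the true mean otherwise. With probability at least $0.94$ over the construction and the learner's randomness, all priors are at least $1/(2K)$ and the learner fails. Hence some fixed distribution with these priors makes it fail with probability at least $0.9$. ∎
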